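# The Complexity of Polynomial Optimization over the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of estimating the maximum of a cubic form in $n$ variables over the Euclidean unit ball. Assuming the Gap Exponential Time Hypothesis, we show that *every polynomial-time algorithm loses a polynomial factor*: for each such algorithm there is a $\delta>0$ for which it fails to achieve ratio $n^{\delta}$. Assuming only the Exponential Time Hypothesis, we rule out the ratio $n^{1/(\ln\ln n)^{b}}$ for some constant $b$. The previous bound under that hypothesis was $2^{(\ln n)^{1/2-\epsilon}}$. Under the same assumptions, the same bounds hold for forms of each fixed degree above three, for the best separable state problem, and for the $p\to q$ norm of a matrix for all rational $1<p\le 2\le q<\infty$ with $p\ne q$.

## 1 Introduction

How well can one maximize a polynomial over a convex set in polynomial time? Rogaway [22] showed that, under a complexity assumption, no constant factor is achievable. His polynomials have unbounded degree and his feasible region is the hypercube. Bellare and Rogaway [4] lowered the degree to two by allowing a more complicated polytope. In both arguments the combinatorial problem lives on the vertices of the feasible region.

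The Euclidean ball has no vertices, and its complexity is much less well understood. For a quadratic form $f$, the maximum of $|f|$ on the ball is given by an eigenvalue. For a form of fixed degree $D\ge3$ it can be approximated within $O(n^{D/2-1})$ [14]. For the closely related $2\to q$ matrix norms, the best known ratios are also powers of the dimension [15].

Known worst-case lower bounds are far smaller. The exact problem for cubic forms is NP-hard [19]. Under the Exponential Time Hypothesis (ETH), the work of Harrow and Montanaro [13] and of Barak, Brandão, Harrow, Kelner, Steurer and Zhou [3] rules out the ratio $2^{(\ln n)^{1/2-\epsilon}}$ for cubic forms, for the best separable state problem, and for the $2\to4$ norm. To our knowledge these are the strongest bounds known under ETH or under its gap version, Gap-ETH. Further evidence of hardness comes from the Small-Set Expansion Hypothesis [3] and from average-case conjectures [23].

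Here we show that, under Gap-ETH, a polynomial loss cannot be avoided. An algorithm whose running time has exponent $r$ must lose a factor $n^{\delta}$ on cubic forms, where $\delta=\Omega(1/(r\ln^2 r))$. In particular, no polynomial-time algorithm has ratio $n^{o(1)}$. Under ETH we rule out the ratio $n^{1/(\ln\ln n)^b}$. The exponent $\delta$ depends on the running time. We do not obtain one $\delta$ that defeats all polynomial-time algorithms, and we do not obtain hardness from $\mathrm P\ne\mathrm{NP}$ alone.

The hard forms are trilinear, so the result applies to the spectral norm of a tensor of order three. We also prove both hardness statements for the $p\to q$ norm when $1<p\le2\le q<\infty$ and $p\neq q$, with a smaller $\delta$. This is the range of $1<p<q<\infty$ not covered by Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani [5], who treated $2\notin[p,q]$.

The proof has two parts. The first stores each block of $B$ clauses of a formula in a space of dimension $O(B)$. A unit vector in the tensor product of these spaces defines a random sparse partial assignment. Linear equations ensure that, when the blocks are revealed one by one, a block that is likely to be blank also gives each of its clauses a fair chance of appearing. So the conditional probabilities along a sample spell out an almost complete assignment, whatever the vector is. If the formula is far from satisfiable, two independent sparse samples then contradict each other, except with exponentially small probability. The second part, needed only for matrix norms, is a test for product vectors that remains sound at exponentially small values.

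Several ideas are borrowed. The conflict graph of partial assignments is from [11]. Detecting errors through birthday collisions between unentangled vectors is due to Aaronson, Beigi, Drucker, Fefferman and Shor [1]. Our linear equations play the role of the uniformity test of Chen and Drucker [8], whose protocol uses many unentangled vectors where ours uses two. Birthday repetition of classical games was developed in [2, 18], and Manurangsi [17] used it to prove bounds of the same shape as ours for densest $k$-subgraph. The product test was analyzed in the constant-error regime in [13] and applied to the $2\to4$ norm in [3]. Our analysis of it conditions on a few coordinates, in the spirit of [7, 21].

## 2 Framework for Estimation and Reduction

### 2.1 Estimating a Maximum

An instance $I$ of a maximization problem has a dimension $n=\|I\|$ and a maximum utility $f^*(I)\ge0$. Numbers in instances are rational and are written in binary.

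**Definition 2.1** *A $\mu$-estimator is an algorithm which, on every instance $I$ of sufficiently large dimension $n$, outputs a number between $f^*(I)/\mu(n)$ and $f^*(I)$.*

An algorithm that finds a good solution yields an estimator, since one can evaluate the solution. Our lower bounds therefore apply to finding solutions too. All our reductions are deterministic. They apply to probabilistic algorithms if the assumptions below are made for probabilistic algorithms.

### 2.2 Compressing Reductions

An instance of GAP-3SAT$(\gamma,\Delta)$ is a formula with $m$ nonempty clauses, each on at most three variables, in which each variable occurs in at most $\Delta$ clauses. It is promised to be either satisfiable or *$\gamma$-unsatisfiable*, meaning that every assignment violates at least $\gamma m$ clauses. The task is to tell which. We take $0<\gamma<1$ to be rational.

Our reductions take exponential time, with an exponent that can be made small.

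**Definition 2.2** *A maximization problem has a* compressing reduction of order $h$ *if, for all $\gamma$ and $\Delta$, there are constants $c,C,B_0>0$ and an algorithm with the following behavior. Its input is an instance $\varphi$ of GAP-3SAT$(\gamma,\Delta)$ and an integer $B$ with $B_0\le B\le m^c$. In time $\exp(Cm\ln B/B)$ it outputs an instance $I$ and a rational $t>0$ such that*

1. $2^{m/B}\le\|I\|\le\exp(Cm\ln B/B)$;
2. *if $\varphi$ is satisfiable, then $f^*(I)\ge t$;*
3. *if $\varphi$ is $\gamma$-unsatisfiable, then $f^*(I)\le t\exp(-cm/B^h)$.*

## 3 Preliminaries

### 3.1 Three Continuous Problems

A vector norm without a subscript is Euclidean.

BALL PROGRAMMING OF DEGREE $D$

*Instance:* A homogeneous polynomial $f$ of degree $D$ in $n$ variables, written as a sum of monomials.

*Utility of solutions:* A vector $x\in\mathbf R^n$ with $\|x\|\le1$ has utility $|f(x)|$.

BEST SEPARABLE STATE

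*Instance:* A real symmetric $n^2\times n^2$ matrix $W$ with $0\preceq W\preceq I$.

*Utility of solutions:* A pair of unit vectors $x,y\in\mathbf C^n$ has utility $\langle x\otimes y,W(x\otimes y)\rangle$.

$p\to q$ NORM

*Instance:* A real matrix $A$ whose larger dimension is $n$.

*Utility of solutions:* A real vector $x$ with $\|x\|_p\le1$ has utility $\|Ax\|_q$. The maximum is written $\|A\|_{p\to q}$.

### 3.2 Consequences of a Compressing Reduction

ETH states that, for some $c_0>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{c_0N})$. Gap-ETH [10, 18] states that, for some $\gamma,\Delta$ and $c_0>0$, GAP-3SAT$(\gamma,\Delta)$ cannot be solved in time $O(2^{c_0m})$. Gap-ETH is often stated for formulas with linearly many clauses. The linear-size reduction of [20] bounds the number of occurrences.

The following is a standard consequence of the sparsification lemma [16], Dinur's PCP of quasilinear size [9], and [20].

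**Proposition 3.1** *Assume ETH. There are $\gamma,\Delta$ and $a>0$ such that GAP-3SAT$(\gamma,\Delta)$ cannot be solved in time $2^{O(m/\ln^a m)}$.*

**Proposition 3.2** *Suppose a problem has a compressing reduction of order $h\ge2$.*

*(a) Assume Gap-ETH. For every $r\ge2$ there is a $\delta=\Omega(1/(r^{h-1}\ln^h r))$ such that no $n^\delta$-estimator runs in time $O(L^r)$ on inputs of length $L$.*

*(b) Assume ETH. For some constant $b$, there is no polynomial-time $n^{1/(\ln\ln n)^b}$-estimator.*

**Proof:** The reduction followed by an $O(L^r)$-time algorithm takes time $\exp(O(rm\ln B/B))$. Put
$$\delta=\frac{c}{2CB^{h-1}\ln B}.$$
Then $\exp(cm/B^h)\ge n^{2\delta}$, so an estimate within $n^\delta$ decides $\varphi$.

For (a), take $B=\lceil C'r\ln r\rceil$. If the constant $C'$ is large enough, the total time is $O(2^{c_0m})$, contrary to Gap-ETH.

For (b), take $B=\lceil\ln^{a+1}m\rceil$. The total time is $2^{O(m/\ln^a m)}$. For large $m$ we have $\ln\ln n\ge\frac12\ln m$, and hence $\delta\ge(\ln\ln n)^{-b}$ with $b=(a+1)h+1$. This contradicts Proposition 3.1. ■

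### 3.3 Two Standard Tools

**Proposition 3.3** *Let $u_1,\dots,u_k$ be random variables with finite ranges, and let $Z_j\in\{0,1\}$ be a function of $u_1,\dots,u_j$. Put*
$$X=\sum_j Z_j,\qquad Y=\sum_j\Pr[Z_j=1\mid u_1,\dots,u_{j-1}].$$
*Then $\Pr[X\le s/2\text{ and }Y\ge s]\le\exp(-s/7)$ for every $s\ge0$.*

**Proof:** Let $\pi_j$ be the $j$th summand of $Y$. The conditional expectation of $2^{-Z_j}$ is $1-\pi_j/2\le\exp(-\pi_j/2)$. By induction on $k$, $\mathbf E[2^{-X}\exp(Y/2)]\le1$. On the stated event this random variable is at least $\exp((1-\ln2)s/2)\ge\exp(s/7)$. Apply Markov's inequality. ■

The second tool is a weak form of the embedding theorem of [12].

**Proposition 3.4** *Fix a rational $q>2$. Given $d\ge2$ and a rational $0<\eta<1/2$, one can find in time $\exp((d/\eta)^{O(1)})$ an $M\times d$ matrix $J$ such that*
$$(1-\eta)\|z\|\le\|Jz\|_q\le\|z\|\qquad\text{for all }z\in\mathbf R^d.$$
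*Here $M\le(d/\eta)^{O(1)}$, and the entries of $J$ have $O(\ln(d/\eta))$ bits.*

**Proof:** Take independent uniform unit vectors $g_1,\dots,g_M$. For a unit vector $z$, the variable $|\langle g_\ell,z\rangle|^q$ lies in $[0,1]$. Its mean $\nu$ does not depend on $z$, and $\nu\ge d^{-q/2}$ by Jensen's inequality. The average over $\ell$ is a $q$-Lipschitz function of $z$.

Apply Hoeffding's inequality on a net of mesh $\eta\nu/(100q)$. For some $M\le(d/\eta)^{O(1)}$, with positive probability the average lies in $(1\pm\eta/10)\nu$ on the whole sphere. Scaling and rounding give a matrix with entries of the stated length for which $1-2\eta/3\le\|Jz\|_q\le1-\eta/3$ on the sphere.

Now enumerate the matrices with such entries. For each, compute the extremes of $\|Jz\|_q$ on the sphere to within $\eta/10$, using a fine net. This certifies a suitable matrix within the time bound. ■

## 4 The Complexity of Ball Programming

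**Theorem 4.1** *Consider BALL PROGRAMMING OF DEGREE $D$ for a fixed $D\ge3$, or BEST SEPARABLE STATE.*

*(a) Assume Gap-ETH. For every $r\ge2$ there is a $\delta=\Omega(1/(r\ln^2r))$ such that no $n^\delta$-estimator runs in time $O(L^r)$ on inputs of length $L$. In particular, there is no polynomial-time $n^{o(1)}$-estimator.*

*(b) Assume ETH. For some constant $b$, there is no polynomial-time $n^{1/(\ln\ln n)^b}$-estimator.*

We give a compressing reduction of order 2. Both problems use the same construction.

**The construction.** Let $\varphi$ be an instance of GAP-3SAT$(\gamma,\Delta)$, and let $1\le B\le m$. A *label* of clause $i$ is a pair $(i,a)$, where $a$ is an assignment to the variables of the clause that satisfies it. A clause has at most seven labels. Two labels *conflict* if they give different values to some variable. A label conflicts with a collection of labels if it conflicts with one of them.

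Divide the clauses into $k=\lceil m/B\rceil$ nonempty blocks of at most $B$ clauses each. Note that $m\le kB\le2m$. Put $\lambda=\gamma/128$, and let $\kappa$ be a power of $1/2$ with
$$\frac{\lambda}{4B}\le\kappa^2\le\frac\lambda B.$$

Let $\Omega_j$ consist of a blank symbol $\bot$ and the labels of the clauses in block $j$. Thus $2\le|\Omega_j|\le8B$. Let $H_j\subseteq\mathbf R^{\Omega_j}$ be the subspace defined by
$$\sum_a x(i,a)=\kappa\,x(\bot)\qquad\text{for every clause $i$ in block $j$}.\tag{1}$$
Put $\Omega=\Omega_1\times\dots\times\Omega_k$ and $H=H_1\otimes\dots\otimes H_k\subseteq\mathbf R^\Omega$. A vector of $H$ satisfies (1) in its $j$th argument whenever the other arguments are fixed.

Let $\Pi$ be the orthogonal projection onto $H$. It is the tensor product of the projections onto the $H_j$, so each entry is a rational number computable in time polynomial in $m$.

Call $u\in\Omega$ *sparse* if at most $4\lambda k$ of its coordinates are not blank. Let $E$ be the set of pairs $(u,v)$ such that $u$ and $v$ are sparse and no label in $u$ conflicts with a label in $v$. Define
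$$Q(x,y)=\sum_{(u,v)\in E}|(\Pi x)(u)|^2\,|(\Pi y)(v)|^2.$$

**Lemma 4.2** *If $\varphi$ is satisfiable, there is a real unit vector $x=x_1\otimes\dots\otimes x_k\in H$ with $Q(x,x)\ge1/2$.*

**Proof:** Let $(i,a_i)$ be the label that a fixed satisfying assignment gives to clause $i$. Take the vector with entry $1$ at $\bot$, entry $\kappa$ at $(i,a_i)$ for each $i$ in block $j$, and zeros elsewhere. It satisfies (1). Normalize it to obtain $x_j$.

Draw $u$ with probability $x(u)^2$. Each coordinate is nonblank with probability at most $B\kappa^2\le\lambda$. By Markov's inequality, $u$ is sparse with probability at least $3/4$. Two samples never conflict, so $Q(x,x)\ge9/16$. ■

**Lemma 4.3** *There is a $c_1>0$, depending only on $\gamma$ and $\Delta$, such that if $\varphi$ is $\gamma$-unsatisfiable then*
$$Q(x,y)\le4\exp(-c_1m/B^2)$$
*for all $x,y\in\mathbf C^\Omega$ of norm at most 1.*

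**Proof:** Since $\Pi$ is a contraction and $Q$ is homogeneous in each argument, we may assume that $x$ and $y$ are unit vectors in the complex span of $H$. Draw $u$ with probability $|x(u)|^2$, and independently draw $v$ with probability $|y(v)|^2$. Then $Q(x,y)=\Pr[(u,v)\in E]$.

We first extract a partial labeling from $u$. Write $u_{<j}$ for $u_1,\dots,u_{j-1}$. Apply Cauchy–Schwarz to (1), and sum over the arguments after the $j$th. For each clause $i$ in block $j$ this gives
$$\sum_a\Pr[u_j=(i,a)\mid u_{<j}]\ \ge\ \frac{\kappa^2}{7}\Pr[u_j=\bot\mid u_{<j}].$$
Call block $j$ *good for $u$* if $\Pr[u_j=\bot\mid u_{<j}]\ge1/2$. Each clause $i$ of a good block has a label $\sigma(i)$ with
$$\Pr[u_j=\sigma(i)\mid u_{<j}]\ \ge\ \frac{\kappa^2}{98}\ \ge\ \rho,\qquad\text{where }\rho=\frac{\lambda}{400B}.\tag{2}$$
Choose the first such label in a fixed order, and leave $\sigma$ undefined on blocks that are not good. The restriction of $\sigma$ to block $j$ depends only on $u_{<j}$.

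Define $\tau$ from $v$ in the same way. Call a partial labeling *nearly total* if it is undefined on at most $\gamma m/4$ clauses. Put
$$s_1=8\lambda k,\qquad s_2=\frac{\rho\gamma m}{2},\qquad s_3=\frac{\rho s_2}{6\Delta}.$$

*Step 1: a sparse sample gives a nearly total labeling.* Suppose $\sigma$ is not nearly total. Then more than $\gamma m/(4B)\ge16\lambda k$ blocks are not good. Apply Proposition 3.3 with $Z_j$ indicating that $u_j\ne\bot$. Each block that is not good contributes more than $1/2$ to $Y$, so $Y\ge s_1$. If $u$ is also sparse, then $X\le s_1/2$. Hence
$$\Pr[u\text{ is sparse and }\sigma\text{ is not nearly total}]\le\exp(-s_1/7).$$
The same bound holds for $v$ and $\tau$.

*Step 2: the sample $v$ has many conflicts with $\sigma$.* Suppose $\sigma$ and $\tau$ are nearly total. We claim that at least $\gamma m/2$ labels of $\tau$ conflict with $\sigma$.

Form an assignment by giving each variable its value in some label of $\sigma$ that mentions it, or an arbitrary value if there is none. At least $\gamma m$ clauses are violated. At least $\gamma m/2$ of these lie in the domains of both $\sigma$ and $\tau$. For such a clause $i$, the label $\tau(i)$ disagrees with the assignment on some variable of $i$. That variable is mentioned by $\sigma(i)$, so its assigned value came from a label of $\sigma$. This proves the claim.

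Now condition on $u$. This fixes $\sigma$ and leaves the distribution of $v$ unchanged. Apply Proposition 3.3 to $v$, with $Z_j$ indicating that $v_j$ is a label in conflict with $\sigma$. The labels of $\tau$ in one block are distinct possible values of $v_j$. By (2), each one that conflicts with $\sigma$ contributes at least $\rho$ to $Y$. The claim thus gives $Y\ge s_2$ whenever both labelings are nearly total.

Let $N$ be the number of labels of $\sigma$ that conflict with $v$. The labels in $v$ belong to distinct clauses, so one label of $\sigma$ conflicts with at most $3\Delta$ of them. Hence $X\le3\Delta N$. Averaging over $u$, we obtain
$$\Pr[\sigma,\tau\text{ are nearly total and }N\le s_2/(6\Delta)]\le\exp(-s_2/7).$$

*Step 3: the sample $u$ conflicts with $v$.* This time condition only on $v$. Apply Proposition 3.3 to $u$, with $Z_j$ indicating that $u_j$ is a label in conflict with $v$. By (2), $Y\ge\rho N$. If $u$ and $v$ do not conflict, then $X=0$. Averaging over $v$, we obtain
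$$\Pr[u,v\text{ do not conflict and }N>s_2/(6\Delta)]\le\exp(-s_3/7).$$

If $(u,v)\in E$, then one of the four events bounded above occurs. Since $s_1\ge s_2\ge s_3$,
$$Q(x,y)\le4\exp(-s_3/7)=4\exp\Big(-\frac{\rho^2\gamma m}{84\Delta}\Big).$$
This has the required form, because $\rho=\lambda/(400B)$. ■

**Proof of Theorem 4.1:** Let $P$ be the coordinate projection of $\mathbf R^{\Omega\times\Omega}$ onto the coordinates in $E$.

For BEST SEPARABLE STATE, output
$$W=(\Pi\otimes\Pi)P(\Pi\otimes\Pi)$$
and $t=1/2$. We have $0\preceq W\preceq I$, and the utility of $(x,y)$ is $Q(x,y)$.

For BALL PROGRAMMING, take variables $x,y\in\mathbf R^\Omega$ and $z\in\mathbf R^E$, and scalar variables $w_1,\dots,w_{D-3}$. Output
$$f=w_1\cdots w_{D-3}\sum_{(u,v)\in E}z_{uv}\,(\Pi x)(u)\,(\Pi y)(v).$$
This form is linear in each of its $D$ groups of variables. Maximizing the sum over unit vectors $z$ gives $\sqrt{Q(x,y)}$. On the unit ball, the product of the norms of the $D$ groups has maximum $D^{-D/2}$. Therefore
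$$f^*=D^{-D/2}\max_{\|x\|=\|y\|=1}\sqrt{Q(x,y)}.$$
Take $t=D^{-D}/2$.

In both cases the dimension is at least $|\Omega|\ge2^{m/B}$. The instance is written down in time $(m|\Omega|)^{O(1)}$. For $2\le B\le m^{1/3}$ this is $\exp(O(m\ln B/B))$.

Lemma 4.2 gives condition 2 of Definition 2.2. Lemma 4.3 gives condition 3 with $h=2$. Its constant prefactors are absorbed by taking $B_0$ large, since $m/B^2\ge B\ge B_0$. Proposition 3.2 completes the proof. ■

Changing the sign of $z$ changes the sign of $f$, so the theorem also holds with $f(x)$ in place of $|f(x)|$ as the utility.

The construction has one more consequence. The matrix $W$ describes a test in which the two vectors are measured separately and the outcomes are then compared classically. For such tests, Brandão, Christandl and Yard [6] estimate the maximum to constant additive error in time $n^{O(\ln n)}$. Take $B$ to be a sufficiently small constant multiple of $\sqrt m$. The two lemmas give a gap of $1/2$ against $1/4$, with $\ln n=\Theta(\sqrt m\ln m)$. By Proposition 3.1, under ETH these instances require time $n^{\ln n/(\ln\ln n)^{O(1)}}$. So their running time is nearly optimal even for this kind of test.

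## 5 The Complexity of Matrix Norms

**Theorem 5.1** *Fix rationals $1<p\le2\le q<\infty$ with $p\ne q$, and consider $p\to q$ NORM.*

*(a) Assume Gap-ETH. For every $r\ge2$ there is a $\delta=\Omega(1/(r^4\ln^5r))$ such that no $n^\delta$-estimator runs in time $O(L^r)$ on inputs of length $L$. In particular, there is no polynomial-time $n^{o(1)}$-estimator.*

*(b) Assume ETH. For some constant $b$, there is no polynomial-time $n^{1/(\ln\ln n)^b}$-estimator.*

A *product vector* in $(\mathbf R^d)^{\otimes K}$ is a tensor product of $K$ vectors. We first show that a vector can have a large image under $J^{\otimes K}$ only if it is correlated with a product vector.

In the next two lemmas, $q>2$, $d\ge2$, and $J$ is any $M\times d$ matrix with $\|J\|_{2\to q}\le1$. Its rows $g_1,\dots,g_M$ then have norm at most 1.

**Lemma 5.2** *There is a $\beta\in(0,1)$, depending only on $q$, with the following property. Let $\Psi$ be a real matrix with $d$ rows, Frobenius norm 1, and largest squared singular value $1-\epsilon$. Then*
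$$\sum_{\ell=1}^M\|g_\ell^{\mathsf T}\Psi\|^q\le1-\beta\epsilon.$$

**Proof:** Let $G$ denote a standard Gaussian vector, and put $\nu=\mathbf E|G_1|^q$. Let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $\Psi\Psi^{\mathsf T}$, which sum to 1. Then
$$\sum_\ell\|g_\ell^{\mathsf T}\Psi\|^q=\frac{\mathbf E\|J\Psi G\|_q^q}{\nu}\le\frac{\mathbf E\|\Psi G\|^q}{\nu}=\Phi(\alpha),$$
where
$$\Phi(\alpha)=\frac1\nu\,\mathbf E\Big(\sum_i\alpha_iG_i^2\Big)^{q/2}.$$

The function $\Phi$ is convex and symmetric, and it equals 1 at each standard basis vector $e_i$. Because $q/2>1$, strict convexity shows that its value at $(e_i+e_j)/2$, for $i\ne j$, is less than 1. Call that value $1-\beta$.

If $\alpha_1\le1/2$, then $\alpha$ is a convex combination of the points $(e_i+e_j)/2$ with $i\ne j$. Hence $\Phi(\alpha)\le1-\beta$. If $\alpha_1>1/2$, then
$$\alpha=(2\alpha_1-1)e_1+\sum_{i\ge2}2\alpha_i\,\frac{e_1+e_i}{2},$$
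so $\Phi(\alpha)\le1-2\beta\epsilon$. Either bound suffices. ■

**Lemma 5.3** *Let $\psi\in(\mathbf R^d)^{\otimes K}$ have norm at most 1. Then $\|J^{\otimes K}\psi\|_q\le1$. Moreover, if $0<\theta\le1/2$ and*
$$\|J^{\otimes K}\psi\|_q^q\ge\exp(-\theta^2K),$$
*then some unit product vector $\xi$ satisfies*
$$\langle\xi,\psi\rangle^2\ge\frac12\Big(\frac{\theta}{Md}\Big)^{(3+2/\beta)\theta K}.$$

**Proof:** For $S\subseteq\{1,\dots,K\}$ and $\ell\in\{1,\dots,M\}^S$, let $\psi_\ell$ be the tensor obtained by contracting factor $j$ of $\psi$ with $g_{\ell_j}$ for each $j\in S$. Its norm is at most 1. Define
$$F(S)=\sum_\ell\|\psi_\ell\|^q.$$
Then $F(\emptyset)\le1$ and $F(\{1,\dots,K\})=\|J^{\otimes K}\psi\|_q^q$. Indices with $\psi_\ell=0$ are omitted below.

For $j\notin S$, view $\psi_\ell/\|\psi_\ell\|$ as a matrix whose rows are indexed by factor $j$. Write its largest squared singular value as $1-\epsilon_j(\ell)$. Lemma 5.2 gives
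$$F(S\cup\{j\})\le\sum_\ell\|\psi_\ell\|^q\,(1-\beta\epsilon_j(\ell)).\tag{3}$$
Thus $F$ does not increase as $S$ grows. This proves the first assertion.

For the second, choose $S$ to minimize $F(S)\exp(\theta|S|)$. The minimum is at most 1, while $F(S)\ge\exp(-\theta^2K)$. Hence $|S|\le\theta K$. Minimality also gives
$$F(S\cup\{j\})\ge\exp(-\theta)F(S)\ge(1-\theta)F(S)\qquad(j\notin S).$$

Draw $\ell$ with probability $\|\psi_\ell\|^q/F(S)$. Comparison with (3) shows that $\mathbf E\,\epsilon_j(\ell)\le\theta/\beta$ for every $j\notin S$. So, with probability at least $1/2$,
$$\sum_{j\notin S}\epsilon_j(\ell)\le\frac{2\theta K}{\beta}.\tag{4}$$
There are at most $M^{\theta K}$ indices $\ell$. We can therefore fix one that satisfies (4) and also
$$\|\psi_\ell\|^2\ge\|\psi_\ell\|^q\ge\tfrac12M^{-\theta K}\exp(-\theta^2K).\tag{5}$$

Put $\chi=\psi_\ell/\|\psi_\ell\|$. In each factor $j\notin S$, choose an orthonormal basis whose first vector is a top left singular vector of the corresponding matrix. Let $\chi(\omega)$ denote the coefficients of $\chi$ in the product of these bases, and let $|\omega|$ count the coordinates with $\omega_j\ne1$.

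Under the distribution $\chi(\omega)^2$, the probability that $\omega_j\ne1$ is exactly $\epsilon_j(\ell)$. By (4) and Jensen's inequality,
$$\sum_\omega\chi(\omega)^2(\theta/d)^{|\omega|}\ge(\theta/d)^{2\theta K/\beta}.$$
On the other hand, $\sum_\omega(\theta/d)^{|\omega|}\le(1+\theta)^K\le\exp(\theta K)$. Hence some $\omega$ has
$$\chi(\omega)^2\ge(\theta/d)^{2\theta K/\beta}\exp(-\theta K).\tag{6}$$

Take the tensor product of the rows $g_{\ell_j}$, for $j\in S$, with the basis vectors named by $\omega$. It has norm at most 1. By (5) and (6), its squared inner product with $\psi$ is at least
$$\tfrac12\Big(M^{-1}(\theta/d)^{2/\beta}\exp(-2)\Big)^{\theta K}.$$
Normalize this vector and use $\exp(-2)\ge\theta^3$. ■

**Proof of Theorem 5.1:** Write $p'$ and $q'$ for the conjugate exponents. Since $\|A\|_{p\to q}=\|A^{\mathsf T}\|_{q'\to p'}$, we may assume that $q>2$. We give a compressing reduction of order 5.

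Start from the construction of Section 4, with $B\ge B_0$ and $m\ge B^6$. Put
$$K=2k,\qquad d=8B,\qquad\theta=B^{-2},\qquad\eta=\frac{\theta^2}{8q}.$$
Regard each $\mathbf R^{\Omega_j}$ as a coordinate subspace of $\mathbf R^d$, and extend $\Pi$ and $P$ by zero. Then $T=(\Pi\otimes\Pi)P$ is a contraction on $(\mathbf R^d)^{\otimes K}$, and
$$\|T^{\mathsf T}(x\otimes y)\|^2=Q(x,y).\tag{7}$$

Let $J$ and $J'$ be the matrices of Proposition 3.4 for the exponents $q$ and $p'$. If $p=2$, let $J'$ be the identity. Each has at least $d$ and at most $B^{O(1)}$ rows. Output
$$A=J^{\otimes K}\,T\,\big(J'^{\otimes K}\big)^{\mathsf T},\qquad t=\tfrac12(1-\eta)^{2K}.$$

The dimensions of $A$ lie between $d^K$ and $B^{O(K)}$. Finding $J$ and $J'$ takes time $\exp(B^{O(1)})$. So the whole reduction takes time $\exp(O(m\ln B/B))$, provided $B\le m^c$ for a small enough constant $c$.

Suppose $\varphi$ is satisfiable. Take $x$ from Lemma 4.2 and write $\xi=x\otimes x=\xi_1\otimes\dots\otimes\xi_K$, with unit factors. Since $(\Pi\otimes\Pi)\xi=\xi$, we have $\langle\xi,T\xi\rangle=Q(x,x)\ge1/2$.

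The functional $Jz\mapsto\langle\xi_j,z\rangle$ has norm at most $1/(1-\eta)$ on the range of $J$ in $\ell_q$. By the Hahn–Banach theorem, there is a vector $b_j$ with
$$J^{\mathsf T}b_j=\xi_j,\qquad\|b_j\|_{q'}\le1/(1-\eta).$$
Likewise, there is an $a_j$ with $J'^{\mathsf T}a_j=\xi_j$ and $\|a_j\|_p\le1/(1-\eta)$. Then
$$\Big\langle\bigotimes_jb_j,\ A\bigotimes_ja_j\Big\rangle=\langle\xi,T\xi\rangle\ge\frac12.$$
Hölder's inequality gives $\|A\|_{p\to q}\ge t$.

Suppose instead that $\varphi$ is $\gamma$-unsatisfiable, and let $\|w\|_p\le1$. The vector $z=(J'^{\otimes K})^{\mathsf T}w$ has norm at most 1. This is immediate if $p=2$, and otherwise follows by duality from the first assertion of Lemma 5.3.

Put $\psi=Tz$, so that $\|\psi\|\le1$ and $Aw=J^{\otimes K}\psi$. By (7) and Lemma 4.3, every unit product vector $\xi$ satisfies
$$\langle\xi,\psi\rangle^2\le\|T^{\mathsf T}\xi\|^2\le4\exp(-c_1m/B^2).$$
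If $\|Aw\|_q^q\ge\exp(-\theta^2K)$, then Lemma 5.3 would supply a unit product vector with
$$\langle\xi,\psi\rangle^2\ge\tfrac12\exp\big(-O(m\ln B/B^3)\big),$$
because $\theta K\le4m/B^3$ and $Md/\theta\le B^{O(1)}$. For large $B_0$ these bounds are incompatible. Therefore $\|A\|_{p\to q}\le\exp(-\theta^2K/q)$.

Finally, $t\ge\frac12\exp(-4\eta K)=\frac12\exp(-\theta^2K/(2q))$. Since $K\ge2m/B$, we conclude that
$$\|A\|_{p\to q}\le2t\exp\big(-m/(qB^5)\big).$$
The factor 2 is absorbed because $m/B^5\ge B_0$. This is a compressing reduction of order 5, and Proposition 3.2 completes the proof. ■

## References

[1] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman and P. Shor. The power of unentanglement. *Theory of Computing*, vol. 5, 2009.

[2] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. *Proceedings of CCC*, 2014.

[3] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *Proceedings of STOC*, 2012.

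[4] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, vol. 69, 429–441, 1995.

[5] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani. Inapproximability of matrix $p\to q$ norms. *SIAM J. on Computing*, vol. 52, 2023.

[6] F. Brandão, M. Christandl and J. Yard. A quasipolynomial-time algorithm for the quantum separability problem. *Proceedings of STOC*, 2011.

[7] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *Proceedings of STOC*, 2013.

[8] J. Chen and A. Drucker. Short multi-prover quantum proofs for SAT without entangled measurements. arXiv:1011.0716, 2010.

[9] I. Dinur. The PCP theorem by gap amplification. *J. of the ACM*, vol. 54, 2007.

[10] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. of the ACM*, vol. 43, 1996.

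[12] T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, vol. 139, 1977.

[13] A. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. of the ACM*, vol. 60, 2013.

[14] S. He, Z. Li and S. Zhang. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. *Mathematical Programming*, vol. 125, 2010.

[15] S. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.

[16] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. of Computer and System Sciences*, vol. 63, 2001.

[17] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *Proceedings of STOC*, 2017.

[18] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *Proceedings of ICALP*, 2017.

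[19] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[20] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. of Computer and System Sciences*, vol. 43, 1991.

[21] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*, 2012.

[22] P. Rogaway. The complexity of continuous optimization. Technical Memo MIT/LCS/TM-452, 1991.

[23] R. Tang, Y. Han and A. Zhang. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966, 2026.
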